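# Optimization with a Fixed Stencil and Monte Carlo Hidden Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the noise in a hidden constraint can do the work of a dense set of search directions. A call to the simulation averages $N$ samples of the objective and the constraints, and returns the objective average only if the constraint averages are nonpositive. We assume smooth means, a compact feasible set with pseudonormal constraints, and nondegenerate noise with exponential moments. The feasible set may have empty interior. We show that a direct search with one fixed, balanced stencil approaches the KKT points if the scale $h$ is reduced slowly and $N\approx h^{-\alpha}$ with $1<\alpha<2$. From a feasible start, the probability of this outcome tends to one as the initial scale tends to zero. The conclusion can fail for $0<\alpha\le1$, for $\alpha>2$, and for noise-free constraints. If there is only one KKT point, with one nondegenerate active constraint, the frequency of failed calls converges in probability to an explicit increasing function of the Lagrange multiplier.

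**Keywords** Direct Search, Monte Carlo Simulation, Hidden Constraints, Lagrange Multipliers

**Mathematics Subject Classification** 65K05, 90C15, 90C56

## 1 Introduction

In this paper we study stencil-based direct search when a Monte Carlo simulation decides feasibility by comparing sample averages with thresholds. A failed call reveals neither which constraint was violated nor by how much. A successful call returns a value which may be biased, because the same samples passed the feasibility test.

Chen and Kelley [5] treat hidden constraints and Monte Carlo error as two difficulties with separate remedies. For the first they use asymptotically dense directions. For the second they increase the sample size $N$ so fast that $h\sqrt N\to\infty$ as the scale $h$ tends to zero. We ask whether the second difficulty can be the remedy for the first.

For smooth problems with nondegenerate noise it can. When $h\sqrt N\to0$, the boundary is blurred over many stencil widths. We show that the mean step is then, to leading order and up to a fixed metric, minus a nonnegative combination of the gradients of the objective and the nearly active constraints. The failed calls thus supply multipliers for constraints which the search never sees. Theorem 1 turns this into a convergence result under Assumptions 1 and 2 below. Theorem 2 shows, for one active constraint, that the multiplier determines the frequency of failed calls.

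The theory in [5] assumes that feasibility is misjudged with a probability which tends to zero uniformly in $x$. A noisy threshold violates this at the boundary, although both examples in [5] use noisy thresholds. Mesh adaptive direct search [1] handles exact pass/fail constraints, using dense directions and a nonempty hypertangent cone. The methods in [8, 10] allow noisy constraints but use their sampled values, and the method in [9] uses constraint derivatives. We know of no earlier convergence theorem for direct search which sees only the outcome of a noisy threshold test. Even without constraints, the reduced sample size of [12] is $h^{-2-\varepsilon}$ for independent samples.

Our result needs no constraint values, no dense directions and no interior point, and it uses $o(h^{-2})$ samples per call. On the other hand, [1, 5, 8, 12] allow nonsmooth objectives and we do not. We also make many calls at each scale, and we do not claim a lower total cost.

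Several ideas come from elsewhere. Ball, Fink and Bowler [2] use sampling error in an objective as a temperature. Loss rates act as shadow prices in congestion control [11]. We use a Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy [7]. Exponential tilting and the Poisson equation are classical tools.

We describe the stencil in § 1.1, the constraints in § 1.2 and the simulation in § 1.3. The theorems are in § 2, and § 3 shows the limits of the hypotheses.

### 1.1 Fixed Stencils

We use nonzero directions $V=\{v_1,\dots,v_K\}\subset R^d$, and we put $v_0=0$ and $k=K+1$. We call $V$ *balanced* if it spans $R^d$ and $\sum_i v_i=0$. The central difference stencil is balanced. Every positive spanning set becomes balanced after a positive rescaling of its members, so $K=d+1$ is allowed.

### 1.2 Hidden Constraints

The problem is

$$\min_{x\in\mathcal D}f(x),\qquad \mathcal D=\{x\in R^d\mid g_j(x)\le0,\ 1\le j\le r\}.$$

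We write $g=(g_1,\dots,g_r)$ and $g_0=f$. A point $x\in\mathcal D$ is a *KKT point* if $\nabla f(x)+\sum_{j\ge1}\nu_j\nabla g_j(x)=0$ for some $\nu\ge0$ with $\nu_jg_j(x)=0$ for all $j$.

**Assumption 1** *The functions $f$ and $g$ are $C^2$, and $\mathcal D$ is nonempty and compact. Every $x^*\in\mathcal D$ is pseudonormal: there are no vector $\lambda\ge0$ and sequence $y_n\to x^*$ such that*

$$\lambda_jg_j(x^*)=0\ \text{ for all } j,\qquad \sum_{j\ge1}\lambda_j\nabla g_j(x^*)=0,\qquad \lambda\cdot g(y_n)>0\ \text{ for all } n.$$

Pseudonormality is due to Bertsekas and Ozdaglar [4]. It holds under the Mangasarian–Fromovitz condition, and it holds for all linear constraints.

### 1.3 The Embedded Monte Carlo Simulation

A sample at $x$ is a random vector $(F,G)\in R^{1+r}$ with mean $(f(x),g(x))$. A call draws $N$ fresh independent samples, forms the averages $(\bar F,\bar G)$, and returns

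$$\tilde f(x,N)=\begin{cases}\bar F,&\text{if }\bar G\le0,\\ \infty,&\text{otherwise.}\end{cases}$$

**Assumption 2** *On a neighborhood of $\mathcal D$, the covariance matrix $\Sigma(x)$ of a sample is positive definite and Lipschitz continuous, and $E\exp(c\|(F,G)\|)$ is bounded for some $c>0$.*

The samples may be discrete, and $F$ may be correlated with $G$. The search does not know $\Sigma$.

## 2 Convergence Theory

We make three changes to Algorithm **general_mc** of [5]. The stencil is fixed. It is evaluated again if every call fails. Finally, a stencil failure reduces the scale only with probability $q(h)$.

```
lazy_mc(x, h, V)
  for forever do
    repeat
      evaluate f~(x + h v_i, N(h)) for i = 0, ..., K
    until some value is finite
    let i index a smallest value, preferring i = 0 in a tie
    if i = 0 then
      with probability q(h), h <- h/2
    else
      x <- x + h v_i
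    end if
  end for
```

A *poll* is an evaluation of the stencil in which some value is finite. *Stage* $m$ is the part of the run with scale $h_m=2^{-m}h_0$, and the *major iterate* $x_m$ is the point at which that stage ends. We take $h_0\le1$ and

$$N(h)=\lceil h^{-\alpha}\rceil,\qquad q(h)=h^\beta. \tag{1}$$

**Theorem 1** *Let Assumptions 1 and 2 hold and let $V$ be balanced. Let $1<\alpha<2$ and $\beta>2-\alpha/2$, and set*

$$\kappa=\min\{\alpha/4,\ 1-\alpha/2,\ \alpha-1,\ \beta-2+\alpha/2\}.$$

*There is a constant $C$ such that, for every feasible initial iterate and every $h_0$, the following statements hold on an event $\mathcal G$ of probability at least $1-Ch_0^{1/8}$.*

*(a) Every stage ends, and stage $m$ makes $O(m^2h_m^{-\beta})$ calls.*

*(b) There are points $\hat x_m\in\mathcal D$ and bounded vectors $\nu^m\ge0$ with $\nu_j^mg_j(\hat x_m)=0$ such that, for every $\gamma<\kappa/2$,*

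$$\|x_m-\hat x_m\|+\Big\|\nabla f(\hat x_m)+\sum_{j\ge1}\nu^m_j\nabla g_j(\hat x_m)\Big\|=O(h_m^\gamma).$$

*(c) Every accumulation point of $\{x_m\}$ is a KKT point.*

*For any initial iterate and any $h_0$, statements (a)–(c) hold with probability one on the event that infinitely many major iterates are feasible.*

The implied constants in (a) and (b) may depend on the run. One admissible choice is $\alpha=\beta=3/2$, for which $q\approx1/N$.

### 2.1 Notation and Preliminary Estimates

The hypotheses and conclusions are invariant under linear changes of variables, so we assume that

$$\frac1k\sum_{i=0}^Kv_iv_i^T=I. \tag{2}$$

We take $h$ small and write

$$s=h\sqrt N,\qquad \epsilon=s+\frac1{hN},\qquad L=\log(1/h).$$

Both $s$ and $\epsilon$ decay like positive powers of $h$. The positive constants $c$ and $C$ are independent of $h$ and $x$, and $\tilde O(a)$ means $O(L^Ca)$.

Let $\Gamma$ be a positive definite $r\times r$ matrix and let $\theta\in R^r$. Let $z$ be the distance from $\theta$ to the nonpositive orthant in the norm $(y^T\Gamma^{-1}y)^{1/2}$, and write the nearest point as $\theta-\Gamma\lambda$. The optimality conditions are

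$$\lambda\ge0,\qquad \theta\le\Gamma\lambda,\qquad \lambda_j(\Gamma\lambda-\theta)_j=0. \tag{3}$$

They give $z^2=\lambda\cdot\theta$. The map $\theta\mapsto\lambda$ is the gradient of $z^2/2$, and it is Lipschitz continuous and positively homogeneous. The quantities $z$, $\|\lambda\|$ and $\|\theta_+\|$ are comparable.

At a point $x$ we take $\theta=\sqrt N g(x)$. Unless we say otherwise, $\Gamma=\Gamma(x)$ is the covariance matrix of $G$.

**Lemma 1** *There is a compact neighborhood $\mathcal U$ of $\mathcal D$ on which*

$$\Big\|\sum_{j\ge1}\lambda_j\nabla g_j(x)\Big\|\ge c\|\lambda\|,\qquad \operatorname{dist}(x,\mathcal D)\le C\|g(x)_+\|. \tag{4}$$

*Proof* We prove the first inequality both for $\Gamma=\Gamma(x)$ and for $\Gamma=I$. By homogeneity we may take $N=1$. If it fails, there are points $y_n\to x^*\in\mathcal D$ whose vectors $\lambda^n\ne0$ satisfy $\lambda^n/\|\lambda^n\|\to\bar\lambda$, with $\sum_j\bar\lambda_j\nabla g_j(x^*)=0$.

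If $\bar\lambda_j>0$, then (3) gives $g_j(y_n)=(\Gamma_n\lambda^n)_j$ for large $n$. Since $\lambda^n\to0$, it follows that $g_j(x^*)=0$. It also follows that $\bar\lambda\cdot g(y_n)=\bar\lambda^T\Gamma_n\lambda^n>0$ for large $n$. This contradicts Assumption 1.

The case $\Gamma=I$ says that the gradient of $\|g_+\|$ has norm at least $c$ at infeasible points near $\mathcal D$. Let $y$ minimize $\|g(y)_+\|+\frac c2\|y-x\|$. Then $\|y-x\|\le2\|g(x)_+\|/c$. If $x$ is close enough to $\mathcal D$, the gradient bound forces $y\in\mathcal D$. ∎

We shrink $\mathcal U$ so that Assumption 2 holds on it, and define

$$W=e^{3z^2/4},\qquad \mathcal B=\{x\in\mathcal U\mid z(x)\le L\}.$$

By (4), points of $\mathcal B$ are within $\tilde O(N^{-1/2})$ of $\mathcal D$, so their stencils lie in $\mathcal U$.

Let $Z=(Z_0,Z')\in R^{1+r}$ be normal with mean zero and covariance $\Sigma(x)$. Put

$$H(t,\theta)=P(Z_0\le t,\ Z'\le-\theta),\qquad p=H(\infty,\theta),\qquad u=-\nabla_\theta\log p.$$

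**Lemma 2** *For $x\in\mathcal U$ and all $\theta\in R^r$,*

$$c(1+z)^{-r}e^{-z^2/2}\le p\le e^{-z^2/2},\qquad u=\lambda+O(1). \tag{5}$$

*Let $Y$ be $\sqrt N$ times the error in the sample averages at a point of $\mathcal U$ within $O(h)$ of $x$. If $z\le2L$, then uniformly over convex sets $A\subset R\times\{y\mid y\le-\theta\}$,*

$$P(Y\in A)=P(Z\in A)+\tilde O(p/\sqrt N). \tag{6}$$

*Proof* Let $\varphi$ be the density of $Z'$. On the event $Z'\le-\theta$, the vector $Z'+\Gamma\lambda$ has unnormalized density $e^{-z^2/2}\varphi(y)J(y)$, where

$$J(y)=e^{\lambda\cdot y}\,1\{y\le\Gamma\lambda-\theta\}.$$

By (3), $J\le1$ everywhere and $J\ge c$ on $[-1/(1+z),0]^r$. This gives the bounds on $p$.

Also $J$ is nonincreasing along each ray from the origin. On each ray the conditional radius is therefore stochastically smaller than it is under $\varphi$, and so $E[Z'+\Gamma\lambda\mid Z'\le-\theta]=O(1)$. Since $u=-\Gamma^{-1}E[Z'\mid Z'\le-\theta]$, we have (5).

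For (6), tilt the law of $Y=(Y_0,Y')$ by $e^{-\lambda\cdot Y'}$, and let $E^*$ denote the tilted expectation. Taylor expansion of the cumulant generating function of one sample gives

$$P(Y\in A)=e^{-z^2/2}\big(1+\tilde O(N^{-1/2})\big)\,E^*\big[e^{\lambda\cdot(Y'+\theta)}1_A(Y)\big].$$

Here we have used $h\le N^{-1/2}$ to absorb the change in $\Sigma$. The same identity holds for $Z$ with no error term.

The tilted samples are independent and identically distributed, with bounded third moments. The tilted mean and covariance of $Y$ differ from those of the tilted $Z$ by $\tilde O(N^{-1/2})$. We now use the Berry–Esseen theorem for convex sets [3]: a standardized sum of $N$ independent copies of a vector with bounded standardized third moment is within $O(N^{-1/2})$ of the normal law on all convex sets. The integrand above lies in $[0,1]$ and has convex superlevel sets. Hence the two tilted expectations differ by $\tilde O(N^{-1/2})$, and (5) gives (6). ∎

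### 2.2 The Mean Step

Let $\eta_0=\partial_tH$ and $\eta_j=-\partial_{\theta_j}H$ for $j\ge1$. These functions are nonnegative whatever the correlations in $\Sigma$ are. With $u_0=0$ and $w=1-(1-p)^k$, define the weights

$$b_j=\frac kw\Big[(1-p)^{k-1}p\,u_j+k\int_R\eta_j\,(1-H)^{k-2}\,\eta_0\,dt\Big],\qquad 0\le j\le r. \tag{7}$$

**Lemma 3** *The weights are nonnegative. For all $\theta$ they satisfy*

$$c/W\le b_0\le C,\qquad b_j=\lambda_j+O(1)\quad(j\ge1). \tag{8}$$

*For $x\in\mathcal B$ we have*

$$b_j|g_j(x)|=\tilde O(N^{-1/2})\quad(j\ge1). \tag{9}$$

*An evaluation of the stencil at $x\in\mathcal B$ is a poll with probability $w(1+o(1))$. A poll selects the index $i$ with probability*

$$P_i=\frac1k\Big(1-s\,v_i\cdot\sum_{j=0}^rb_j\nabla g_j(x)\Big)+\tilde O(s\epsilon). \tag{10}$$

*Proof* For $j\ge1$ we have $0\le\eta_j\le pu_j$. Also $\int\eta_0\,dt=p$, $w\ge p$ and $w=kp+O(p^2)$. Hence $b_j=u_j(1+O(p))$, which equals $\lambda_j+O(1)$ by (5).

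The conditional density of $Z_0$ given $Z'$ is bounded. Therefore $\eta_0\le Cp$ and $b_0\le C$. For the lower bound, choose $T=C(1+z)$ so that $P(|Z_0|>T)\le p/4$. The range of $H$ on $[-T,T]$ contains $[p/4,3p/4]$, and the Cauchy–Schwarz inequality gives

$$b_0\ge\frac{k^2}{2Tw}\Big(\int_{-T}^T(1-H)^{k/2-1}\eta_0\,dt\Big)^2\ge\frac{cp}{1+z}\ge\frac cW.$$

Estimate (9) follows from (8) when $|\theta_j|\le L^2$. Otherwise it follows from $pu_j\le Ce^{-c\theta_j^2}$ and $p\ge ce^{-L^2}$.

To prove (10), define $\delta_i=(\delta_{i0},\delta_i')\in R^{1+r}$ by

$$\delta_{ij}=\sqrt N\,\big(g_j(x+hv_i)-g_j(x)\big)=s\,v_i\cdot\nabla g_j(x)+O(sh).$$

By Lemma 2, the output $\sqrt N(\tilde f(x+hv_i,N)-f(x))$ has distribution function

$$H_i(t)+\tilde O(p/\sqrt N),\qquad H_i(t)=H(t-\delta_{i0},\theta+\delta_i').$$

The same estimate holds for the left limits and for the total finite mass.

The event that $i$ is selected lies between the events that its output is finite and strictly smallest, and that it is finite and weakly smallest. Given all outputs but one, each of these events is empty or a half-line in the remaining output. We may therefore replace the outputs by their Gaussian versions one at a time. Up to $\tilde O(p/\sqrt N)$, an evaluation of the stencil selects $i$ with probability

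$$\pi_i=\int_R\prod_{l\ne i}(1-H_l)\,dH_i.$$

This is the Gaussian measure of a set, translated by $(\delta_0,\dots,\delta_K)$, on which call $i$ succeeds. Differentiate the Gaussian density and split the resulting integral at radius $L^2$. This shows that the first and second derivatives of $\pi_i$ are $\tilde O(p)$ for translations of size $O(s)$. By symmetry,

$$\pi_i=\frac wk+A\cdot\delta_i+B\cdot\sum_{l\ne i}\delta_l+\tilde O(ps^2),$$

where $B_j=\int\eta_j(1-H)^{k-2}\eta_0\,dt$. Differentiating the identity $\sum_i\pi_i=1-\prod_l(1-H_l(\infty))$ gives

$$A_j+(k-1)B_j=-(1-p)^{k-1}pu_j.$$

Thus $B_j-A_j=wb_j/k$. Since $V$ is balanced, $\sum_l\delta_l=O(sh)$. Since $s^2+N^{-1/2}=s\epsilon$, the probability of selecting $i$ is $w$ times the right side of (10). These probabilities sum to $w(1+\tilde O(s\epsilon))$, and normalizing completes the proof. ∎

Let $x^+$ be the iterate after a poll at $x\in\mathcal B$. From (2) and (10),

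$$E[x^+-x]=-hs\Big(\sum_{j=0}^rb_j\nabla g_j(x)+\tilde O(\epsilon)\Big). \tag{11}$$

Estimate (9) is the complementarity condition for these weights.

### 2.3 Proof of Theorem 1

For the first assertion we may assume that $h_0$ is small, by enlarging $C$.

*Step 1. The search stays near $\mathcal D$.* Let $x\in\mathcal B$ and put $n=\sum_{j\ge1}\lambda_j\nabla g_j(x)$. If the poll selects $i$, then $z^2/2$ changes by

$$\Delta=s\,n\cdot v_i+O(s^2).$$

The change in $\Gamma$ is included here, since it contributes $\tilde O(h)=o(s^2)$. By (2), (8), (10) and (11),

$$E\Delta=-s^2\|n\|^2+O(s^2(1+z)),\qquad E\Delta^2=s^2\|n\|^2+\tilde O(s^3).$$

It follows that

$$Ee^{3\Delta/2}=1-\tfrac38s^2\|n\|^2+O(s^2(1+z)).$$

Lemma 1 gives $\|n\|\ge cz$, so the right side is at most $1-s^2$ once $z$ exceeds a constant. Therefore

$$EW(x^+)\le(1-s^2)W(x)+Cs^2. \tag{12}$$

*Step 2. One stage.* Consider a stage which starts at $X_0\in\mathcal U$ with $W(X_0)\le\sqrt N$. Let $X_t$ be the iterate after $t$ polls. Let $\tau$ be the number of polls until the stage ends or the iterate leaves $\mathcal B$. For a function $\chi$, write

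$$\langle\chi\rangle=q\,E\sum_{t<\tau}\chi(X_t).$$

Each of these polls ends the stage with probability between $q/(2k)$ and $q$. Hence $E\tau\le2k/q$, and for $\chi\ge0$,

$$E[\chi(x_m);\ \text{the stage ends without leaving }\mathcal B]\le\langle\chi\rangle. \tag{13}$$

The condition on $\beta$ gives $q/s^2\le N^{-1/2}$. Summing (12) over $t<\tau$ therefore yields

$$\langle W\rangle\le C,\qquad EW(X_\tau)\le h^{-C}. \tag{14}$$

Leaving $\mathcal B$ makes $W(X_\tau)\ge e^{3L^2/4}$, so it has probability $O(h)$.

Call the stage *good* if it stays in $\mathcal B$ and ends with $W(x_m)\le N^{1/8}$. By (13) and (14), it is good with probability at least $1-Ch^{1/8}$. The next sample size is at most $4N$, so the new value of $W$ is at most the fourth power of the old one. The stage after a good stage therefore satisfies our starting condition. So does the first stage, because $W=1$ on $\mathcal D$. Thus all stages are good with probability at least $1-Ch_0^{1/8}$. This event, less a null set, is $\mathcal G$.

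*Step 3. Descent.* Put $\mu=N^{-1/4}$ and

$$e(x)=\min_{y\in\mathcal D}\Big\{f(y)+\frac{\|y-x\|^2}{2\mu}\Big\}.$$

Let $\hat x$ be a minimizer, and set $R(x)=(x-\hat x)/\mu$. For $x\in\mathcal B$ we have $\operatorname{dist}(x,\mathcal D)=\tilde O(\mu^2)$. Comparison with a nearest feasible point gives

$$f(\hat x)+\tfrac12\mu\|R\|^2\le f(x)+\tilde O(\mu^2).$$

Hence $\|R\|\le C$. Taylor's theorem and $g_j(\hat x)\le0$ now give

$$R\cdot\nabla f(x)\ge\tfrac12\|R\|^2-\tilde O(\mu),\qquad R\cdot\nabla g_j(x)\ge g_j(x)/\mu-C\mu.$$

By (8) and (9), it follows that $b_jR\cdot\nabla g_j(x)\ge-\tilde O(\mu)$ for $j\ge1$.

Using $\hat x$ as a competitor in the definition of $e(x^+)$, we obtain

$$e(x^+)\le e(x)+R\cdot(x^+-x)+Ch^2/\mu.$$

Since $h^2/\mu=hs\mu$, equation (11) yields

$$Ee(x^+)\le e(x)-hs\Big(\tfrac12b_0\|R\|^2-\tilde O(\mu+\epsilon)\Big).$$

The function $e$ is uniformly bounded on $\mathcal B$ and on the stencils of its points. Summing over $t<\tau$ gives

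$$\langle b_0\|R\|^2\rangle=\tilde O\Big(\mu+\epsilon+\frac q{hs}\Big)=\tilde O(h^\kappa). \tag{15}$$

*Step 4. Multipliers.* The function minimized in the definition of $e(x)$ has a bounded Lipschitz constant near $\hat x$. Compare its value at a point $y$ near $\hat x$ with its value at a nearest feasible point, and apply (4). This is the exact penalty argument of [6, Proposition 2.4.3]. It shows that $\hat x$ is an unconstrained local minimizer once $C\sum_{j\ge1}g_j(y)_+$ is added. Consequently

$$\nabla f(\hat x)+\sum_{j\ge1}\nu_j\nabla g_j(\hat x)=R(x),\qquad 0\le\nu_j\le C,\qquad \nu_jg_j(\hat x)=0. \tag{16}$$

*Step 5. Conclusion.* Since $w\ge c/W$, a poll at $x\in\mathcal B$ takes at most $CW(x)$ calls on average. By (14), the expected number of calls up to time $\tau$ is at most $C/q$.

Apply Markov's inequality and the Borel–Cantelli lemma to this bound and to (13)–(15). On $\mathcal G$, for all large $m$, stage $m$ makes at most $m^2/q$ calls, and

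$$W(x_m)\le m^2,\qquad b_0(x_m)\|R(x_m)\|^2\le m^2\,\tilde O(h_m^\kappa).$$

This proves (a). By (8), $\|R(x_m)\|=O(h_m^\gamma)$ for every $\gamma<\kappa/2$. Now (16) gives (b), and passing to a subsequence on which the multipliers converge gives (c).

For the last assertion, apply the first one at the first feasible major iterate after stage $M$. The probability that there is such an iterate and that (a)–(c) fail is at most $Ch_M^{1/8}$. Let $M\to\infty$. ∎

### 2.4 The Frequency of Failed Calls

Suppose now that $x^*$ is the only KKT point, that only $g_1$ is active there, and that

$$\nabla f(x^*)=-\nu\nabla g_1(x^*),\qquad \nabla g_1(x^*)\ne0,\qquad \nu>0. \tag{17}$$

Let $p^*,w^*,b_0^*,b_1^*$ be the functions of a scalar $\theta$ defined as above with $r=1$, using the covariance matrix of $(F,G_1)$ at $x^*$. Define a probability density $\rho_\nu$ and a number $\Pi(\nu)$ by

$$\rho_\nu(\theta)\propto\exp\Big(2\int_0^\theta(\nu b_0^*-b_1^*)\Big),\qquad \Pi(\nu)=\int_R\Big(1-\frac{p^*}{w^*}\Big)\rho_\nu\,d\theta.$$

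Let $\Pi_m$ be the fraction of failed calls among the polls of stage $m$. Evaluations of the stencil in which every call fails are not counted.

**Theorem 2** *Let the hypotheses of Theorem 1 hold, with a feasible initial iterate and $h_0$ small enough that $P(\mathcal G)>0$. Assume that $x^*$ is the only KKT point, that only $g_1$ is active there, and that (17) holds. Conditionally on $\mathcal G$, $\Pi_m\to\Pi(\nu)$ in probability, and $\sqrt{N(h_m)}\,g_1(x_m)$ converges in distribution to the law with density $\rho_\nu$. The function $\Pi$ is strictly increasing.*

*Proof* The vectors $A$ and $B$ in the proof of Lemma 3 are first Gaussian moments over the event that $i$ is selected. By dominated convergence, the weights are continuous in $(\theta,\Sigma)$ for $\theta\in[-\infty,\infty)^r$. A constraint with $\theta_j=-\infty$ has weight zero and drops out of the other weights.

Put $\omega=\nu b_0^*-b_1^*$. By this continuity and (8), $\omega$ has a positive limit at $-\infty$ and tends to $-\infty$ at $+\infty$. So $\rho_\nu$ is well defined. For $\nu'>\nu$ the ratio $\rho_{\nu'}/\rho_\nu$ is strictly increasing. The function

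$$1-p^*/w^*=1-\Big(\sum_{i=0}^{K}(1-p^*)^i\Big)^{-1}$$

is also strictly increasing in $\theta$. Hence $\Pi(\nu')>\Pi(\nu)$.

Let $\chi$ be bounded and continuous, with a limit at $-\infty$, and put $\bar\chi=\int\chi\rho_\nu$. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(\theta)=\frac2{\rho_\nu(\theta)}\int_{-\infty}^\theta(\chi-\bar\chi)\rho_\nu=-\frac2{\rho_\nu(\theta)}\int_\theta^\infty(\chi-\bar\chi)\rho_\nu.$$

Then $\frac12\psi''+\omega\psi'=\chi-\bar\chi$. The behavior of $\omega$ at infinity shows that $\psi'$ is bounded, and so $|\psi''|\le C(1+\theta_+)$. By l'Hôpital's rule, $\psi''\to0$ at $-\infty$. Thus $\psi''$ is uniformly continuous on each left half-line.

Write $\theta_1(x)=\sqrt Ng_1(x)$. For $x\in\mathcal B$, define $a(x)$ by

$$s^{-2}E\big[\psi(\theta_1(x^+))-\psi(\theta_1(x))\big]=\|\nabla g_1(x^*)\|^2\big(\chi(\theta_1(x))-\bar\chi\big)+a(x). \tag{18}$$

Taylor's theorem, (2), (10), (11) and (17) show that $|a|\le C(1+z)$. They also show, for each fixed $y$, that $a\to0$ uniformly on $\{z\le y\}$ as $h\to0$ and $x\to x^*$.

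Fix $y$ and $\delta>0$. On $\{z\le y,\ \|x-x^*\|\ge\delta\}$ the function $b_0\|R\|^2$ is bounded away from zero for small $h$, since otherwise (8) and (16) would produce a second KKT point. By (15), the $\langle\cdot\rangle$-mass of this set tends to zero. By (14), the contribution of $\{z>y\}$ to $\langle|a|\rangle$ is uniformly small when $y$ is large. Therefore $\langle|a|\rangle\to0$.

Now sum (18) over $t<\tau$ and multiply by $q$. The left side is a telescoping term minus a martingale. The telescoping term is $O(q\sqrt N/s^2)=O(q/(hs))$, and the martingale has $L^2$ norm $O(\sqrt q/s)$. Both tend to zero, so

$$E\Big|q\sum_{t<\tau}\big(\chi(\theta_1(X_t))-\bar\chi\big)\Big|\to0, \tag{19}$$

uniformly over the starting points allowed in Step 2.

By Lemmas 2 and 3, the mean fraction of failed calls in a poll at $x$ is $1-p/w+o(1)$. Take $\chi=1-p^*/w^*$. The difference between this mean and $\chi(\theta_1(x))$ is bounded and vanishes in the same sense as $a$. The observed fractions differ from their conditional means by bounded martingale increments, which contribute $O(\sqrt q)$ to (19). The stage ends within $\delta/q$ polls with probability at most $\delta$, so we may divide by $q\tau$. This proves the assertion about $\Pi_m$.

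Finally, let $\chi$ have compact support. Since $P_0=1/k+o(1)$, equation (19) gives

$$E\big[\chi(\theta_1(x_m))-\bar\chi;\ \text{the stage ends without leaving }\mathcal B\big]=\big\langle P_0\,(\chi(\theta_1)-\bar\chi)\big\rangle\to0.$$

Given that the stages before $m$ are good, the probability of $\mathcal G$ tends to one. This proves the convergence in distribution. ∎

Let $\sigma_0$ and $\sigma_1$ be the standard deviations of $F$ and $G_1$ at $x^*$. Rescaling in (7) shows that $\Pi$ depends only on $k$, the correlation of $F$ and $G_1$, and $\nu\sigma_1/\sigma_0$. If the correlation is known, counting failed calls therefore identifies the multiplier in units of the noise.

## 3 Examples

We give one problem to which Theorem 1 applies, and then show that neither endpoint of the range of $\alpha$ can be moved outward. All of the examples use the schedule (1). We leave the case $\alpha=2$ open.

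### 3.1 A Feasible Set with No Interior

Let $g_1(x)=\|x\|^2-1$ and $g_2=-g_1$, so that $\mathcal D$ is the unit sphere. Let $f$ be any $C^2$ function, and give $F$, $G_1$ and $G_2$ independent standard normal errors.

If $\lambda_1\nabla g_1+\lambda_2\nabla g_2=0$ at a point of $\mathcal D$, then $\lambda_1=\lambda_2$ and $\lambda\cdot g\equiv0$. Assumption 1 therefore holds, and Theorem 1 applies with $d+1$ fixed directions. If the constraints were tested exactly, a uniformly random direction would give a feasible trial point with probability zero.

### 3.2 Too Many Samples, or Exact Constraints

Let $d\ge2$ and let $V$ be any fixed stencil. Choose a unit vector $v$ which is not a positive multiple of any $v_i$. Let $\mathcal D$ be a thin simplex with a vertex at $0$, whose tangent cone there contains $v$ but no member of $V$. Take $f(x)=-v\cdot x$, linear constraints, and independent standard normal errors. Start at $0$, which is not a KKT point.

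Every trial point violates some constraint by at least $ch$, so a call there succeeds with probability at most $e^{-cs^2}$. A call at the center succeeds with probability at least $2^{-r}$. While the iterate remains at $0$, a stage makes at most $1/q$ polls on average. The probability of ever moving is therefore at most

$$C\sum_mh_m^{-\beta}\exp(-ch_m^{2-\alpha}).$$

For $\alpha>2$ and any $\beta\ge0$, this tends to zero with $h_0$.

If the constraints are tested exactly, the iterate never moves, whatever $\alpha$ is. Noise in the objective alone is therefore not enough for Theorem 1.

### 3.3 Too Few Samples

Let $0<\alpha\le1$ and $\beta\ge0$, so that $hN\le2$. Take $d=1$, $V=\{\pm1\}$ and $g(x)=(x-1,-x-1)$, with independent standard normal errors in the constraints. For $|x|\le2$ and a small constant $\gamma>0$, let

$$F=\xi+\gamma x^2,\qquad \xi\sim\text{Bernoulli}\big(\tfrac12+\gamma x-\gamma x^2\big),$$

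independently of $G$. Then $f(x)=\frac12+\gamma x$, and the only KKT point is $-1$. Start at $0$.

For $|x|\le1/2$, calls fail with probability $O(e^{-cN})$. The term $\gamma x^2$ varies by less than $1/N$ across the stencil. A poll in which all three calls succeed therefore selects the smallest binomial count and breaks ties toward the origin.

Let $x\ne0$. If the three counts had the same law, the probability of an inward step would exceed that of an outward step by at least the probability that the two outer counts tie for the minimum. By the local limit theorem, this is at least $c/\sqrt N$. The actual laws differ by $O(\gamma h\sqrt N)=O(\gamma/\sqrt N)$ in total variation. For small $\gamma$, an inward bias of order $N^{-1/2}$ remains.

A step changes $|x|/s$ by $N^{-1/2}$. For small $\delta>0$, the function $\exp(\delta|x|/s)$ therefore does not increase in mean at $x\ne0$, and it increases by $O(1)$ at $0$. The center is selected with probability at least $1/4$, so a stage makes $O(1/q)$ polls on average before it ends or leaves $[-1/2,1/2]$.

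Since $s\le\sqrt{2h}$, optional stopping bounds the probability that $|x|$ grows by $h^{1/4}$ during this time by

$$Ch^{-\beta}\exp(-ch^{-1/4}).$$

We sum this bound over the stages. With probability tending to one as $h_0\to0$, all iterates remain in $[-1/2,1/2]$, and no accumulation point is a KKT point.
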